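# BLIND IDENTIFICATION OF LONG-MEMORY GAUSSIAN SOURCES FROM NON-INVERTIBLE NOISY MIXTURES UNDER A RANK CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider an unknown number of independent stationary Gaussian sources with regularly decaying, non-summable autocorrelations. They are observed through an unknown memoryless sensor, which may be nonlinear, discontinuous and non-invertible. White noise of unknown law may enter in any way. The sensor has to satisfy a rank condition, which for a linear mixture means that the mixing matrix has full column rank. We prove that two such models have the same output law if and only if they differ by a linear change of the sources and a transfer of white Gaussian noise between sources and sensor. Consequently, within this class the individual sources are identifiable exactly when no two autocorrelation functions are proportional at the nonzero delays. The rank condition holds for generic one-bit sensors, whatever the number of sources.

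## 1. INTRODUCTION

Blind source separation (BSS) is applied to brain signals, communications and geophysical records. In these areas sensors saturate, quantize or emit spikes, and they are often fewer than the sources. We therefore formulate the problem as follows. We observe

$$x(k)=f(s(k),w(k)),\qquad k\in\mathbb Z. \tag{1}$$

Here $s=[s_1,\dots,s_n]^T$ consists of independent stationary Gaussian sources with zero mean and unit variance. The noise $w$ is i.i.d. and independent of $s$, and $f$ is a measurable map into an arbitrary measurable space. The number $n$, the source autocorrelations, the noise law and $f$ are all unknown. Non-Gaussian sources that are instantaneous, possibly noisy, functions of Gaussian ones are included, since these functions can be absorbed into $f$. We ask what the law of $x$ determines.

For the linear model $x=Hs+w$, sources with different spectra can be separated by time-delayed correlations [2], which are insensitive to white noise [3]. Georgiev and Cichocki [1] extended this to autocorrelations of higher order and reduced the separation to one symmetric eigenvalue decomposition (EVD). Our starting point is their remark that correlations of any order, taken at distinct times, are unbiased by white noise. We use such correlations of all orders to treat (1).

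Nonlinear mixtures of white sources are not identifiable [4]. For sources with temporal structure, positive results are due to Sprekeler et al. [5], Hyvärinen and Morioka [6], and Schell and Oberhauser [7]. They concern smooth invertible mixtures. The closest work is that of Hälvä et al. [8], [10]. Building on [9], they allow additive noise of unknown law, and they treat Gaussian sources with distinct covariances. Their mixing map is still smooth and injective, so they need at least as many sensors as sources. Other results assume a finite hidden Markov chain with linearly independent emission laws [11], or a prescribed emission model [12]. For one Gaussian process seen through a nonlinearity, the inverse problem goes back at least to Grünbaum [13].

We prove that, under the long-memory condition (LM) and the rank condition (FR) below, model (1) has only the indeterminacies of the noisy linear model. We need no injectivity or smoothness of $f$, no additivity of the noise and no Markov property. For a generic binary sensor, the output alone determines the number of sources, their delayed covariances and the sensor response, up to these indeterminacies. We know of no earlier result of this kind.

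The idea is that, under long memory, remote samples act on the present like a small constant offset of the sources. High-order correlations therefore contain the response of the sensor to offsets, although no offset is ever applied.

## 2. RESPONSE FUNCTIONS ROBUST TO WHITE NOISE

Put $r_i(p)=E\{s_i(k)s_i(k-p)\}$, $R(p)=\mathrm{diag}(r_i(p))$ and $d_i(p)=r_i(p)-r_i(p+1)$. We assume that there are $a,c,C>0$ such that, for every $i$ and for large $p$,

$$r_i(p)\to0,\qquad \frac{d_i(p+1)}{d_i(p)}\to1,\qquad cp^{-2}\le d_i(p)\le Cp^{-1-a}. \tag{LM}$$

This holds whenever $r_i(p)\to0$ and $d_i(p)\sim c_ip^{-1-a_i}$ with $c_i>0$ and $0<a_i\le1$. Examples are fractional Gaussian noise with Hurst index above $1/2$ and long-memory ARFIMA processes. Nothing is assumed about small delays. By summation, (LM) gives for large $q$ and fixed $t$

$$c/q\le r_i(q)=O(q^{-a}),\qquad r_i(q+t)=r_i(q)+o(1/q). \tag{2}$$

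When two models are compared, we take common constants $a,c,C$.

A *statistic* $F$ is a finite linear combination of products $\prod_{t\in W}g_t(x(t))$, where $W\subset\mathbb Z$ is finite and the $g_t$ are bounded, real and measurable. It is *$L$-sparse* if, within each product, the times differ by more than $L$. We write $F^q$ for $F$ with all times increased by $q$.

For $h=(h_t)$ with $h_t\in\mathbb R^n$, let $\Phi_F(h)$ be the mean of $F$ when $s(t)$ is replaced by $s(t)+h_t$ in (1). Define the *response functions*

$$\varphi_F(\theta)=\Phi_F(\theta,\dots,\theta),\qquad G_g(\theta)=E\{g(f(s(0)+\theta,w(0)))\}.$$

Only the values $\varphi_F(0)$ are directly observable. The rank condition is:

$$\text{for every }L,\text{ the vectors }\nabla\varphi_F(0),\ F\ L\text{-sparse, span }\mathbb R^n. \tag{FR}$$

We call $v\ne0$ a *null direction* if $\partial_vG_g\equiv0$ for all $g$.

**Lemma 1** *Let $s$ be an invertible linear image of sources satisfying (LM), with covariance matrices $R(p)$.*

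*(a) Every $\Phi_F$ is entire. It is bounded for real $h$, and so is each of its derivatives. For $F=\prod_{t\in W}g_t(x(t))$, regard the blocks $A_{tu}=\mathrm{Cov}(s(t),s(u))$, $t<u$, as variables. Then $\Phi_F$ is analytic on the convex set where the joint covariance matrix is positive definite, and its Taylor series at $A=0$ is*

$$\exp\Big(\sum_{t<u}\nabla_{h_t}^TA_{tu}\nabla_{h_u}\Big)\prod_{t\in W}G_{g_t}(h_t). \tag{3}$$

*In particular, two models with the same functions $G_g$ and the same blocks $A_{tu}$ have the same $\Phi_F$, even if their matrices $R(0)$ differ.*

*(b) For statistics $F,\tilde F$ put $D_q=\sum_{t,u}\nabla_{h_t}^TR(q+u-t)\nabla_{\tilde h_u}$. For every $K$, as $q\to\infty$,*

$$\Phi_{F\tilde F^q}(h,\tilde h)=\sum_{m<K}\frac{D_q^m}{m!}\,\Phi_F(h)\Phi_{\tilde F}(\tilde h)+O(q^{-aK}). \tag{4}$$

*The same estimate holds for each derivative in $(h,\tilde h)$.*

**Proof.** A nonzero stationary scalar process whose autocovariance tends to zero has nonsingular finite covariance matrices [17, Prop. 5.1.1]. Hence so does $s$.

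Put $\gamma_g(z)=E\{g(f(z,w(0)))\}$. Since the noise is i.i.d., $\Phi_F$ is the convolution of the bounded function $\prod_t\gamma_{g_t}(z_t)$ with a nondegenerate Gaussian density. This gives analyticity, and bounds on derivatives that are locally uniform in the covariance.

Differentiating a Gaussian density in an off-diagonal covariance entry is the same as differentiating it in the two corresponding variables (Price's identity [14]). This yields (3). The last assertion of (a) follows by analytic continuation on the intersection of two convex sets containing $A=0$. Part (b) is Taylor's formula in the covariances between the two windows, which are $O(q^{-a})$. ∎

By (a), a null direction $v$ satisfies $\varphi_F(\tau v)=\varphi_F(0)$ for all $\tau$ and $F$. Thus (FR) excludes null directions.

**Lemma 2** *Assume that there is no null direction. If a symmetric matrix $B$ satisfies $\nabla G_g^TB\,\nabla G_g\equiv0$ for every $g$, then $B=0$.*

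**Proof.** Fix $g$, and write $G=G_g$ and $X_g=B\nabla G$. Differentiating the hypothesis gives $\nabla^2G\,X_g=0$. So $\nabla G$ and $X_g$ are constant along the flow of $X_g$, and this flow is $T_\tau(z)=z+\tau X_g(z)$.

Since $G$ is entire, the identity $T_{-\tau}\circ T_\tau=\mathrm{id}$ extends to complex $\tau$. Hence $I+\tau B\nabla^2G(z)$ is invertible for all complex $\tau$, and $B\nabla^2G(z)$ is nilpotent.

Suppose that a derivative $u$ of $G$ satisfies $u\circ T_\tau=u$. This is true for $u=G$. Then

$$(I+\tau B\nabla^2G(z))^T\,\nabla u(T_\tau z)=\nabla u(z).$$

So $\nabla u(T_\tau z)$ is a polynomial in $\tau$. It is bounded for real $\tau$, hence constant. By induction, all derivatives of $G$ agree at $z$ and $T_\tau z$. Analyticity gives $\partial_{X_g(z)}G_g\equiv0$ for each fixed $z$.

Polarizing in $g$, we obtain $\partial_{X_g(z)}G_{\tilde g}+\partial_{X_{\tilde g}(z)}G_g\equiv0$. Applying $\partial_{X_g(z)}$ gives $\partial^2_{X_g(z)}G_{\tilde g}\equiv0$. As $G_{\tilde g}$ is bounded, $\partial_{X_g(z)}G_{\tilde g}\equiv0$ for all $\tilde g$, and therefore $X_g(z)=0$. Thus $B\nabla G_g\equiv0$ for all $g$, and a nonzero column of $B$ would be a null direction. ∎

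**Remark 1** For $x=Hs+w$, condition (FR) means $\mathrm{rank}\,H=n$. Indeed, a nonzero vector in the kernel of $H$ is a null direction. Conversely, an offset multiplies the characteristic function of $x(0)$ by $e^{i\xi^TH\theta}$. So if $\mathrm{rank}\,H=n$, one-time statistics already give (FR).

**Remark 2** By (4), the process $x$ is mixing. One infinite record therefore determines its law almost surely.

## 3. NECESSARY AND SUFFICIENT CONDITION FOR IDENTIFIABILITY OF THE SOURCES

Primes refer to a second model of the form (1) with the same output space. We first show that the observable numbers $\varphi_F(0)$ determine the whole functions $\varphi_F$.

**Lemma 3** *If two models satisfy (LM) and (FR) and have the same output law, then $n=n'$, and there is an invertible matrix $M$ such that $\varphi_F(\theta)=\varphi'_F(M\theta)$ for all $F$ and $\theta$.*

**Proof.** *Step 1: an algebra of matched responses.* The $k$-jet of a function or series is its Taylor polynomial of degree $k$, here at $0$. Let $V_k$ be the space of $k$-jets of the pairs $(\varphi_F,\varphi'_F)$. It is finite-dimensional, hence closed. Let $V$ be the set of pairs $(u,u')$ of formal power series, in $\theta$ and $\theta'$ respectively, whose $k$-jets lie in $V_k$ for every $k$. Equality of the output laws gives

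$$u(0)=u'(0)\qquad\text{for all }(u,u')\in V. \tag{5}$$

Fix $K\ge2$ with $aK>1$. In multi-index notation, put

$$u\star v=\sum_{|\beta|<K}\frac{r(q)^\beta}{\beta!}\,\partial^\beta u\,\partial^\beta v,$$

and define $\star'$ in the same way from $r'(q)$. We claim that for $(u,u'),(v,v')\in V$ and every $k$,

$$\text{the }k\text{-jet of }(u\star v,\;u'\star'v')\text{ lies within }o(1/q)\text{ of }V_k. \tag{6}$$

Indeed, choose $F$ and $\tilde F$ realizing the $(k+K)$-jets of the two pairs. By (2) and (4), the statistic $F\tilde F^q$ realizes the jet in (6) up to $o(1/q)$.

Letting $q\to\infty$ in (6) shows that $V$ is closed under ordinary multiplication. It contains $(1,1)$. So it is also closed under substitution of pairs without constant term into formal power series.

*Step 2: every series has a partner.* By (FR), there are $F_1,\dots,F_n$ with $\varphi_{F_j}(0)=0$ and linearly independent gradients at $0$. Every $u$ is a formal series in the $\varphi_{F_j}$. By (5), we may substitute the $\varphi'_{F_j}$ into the same series, and we obtain a pair $(u,u')\in V$. Symmetrically, every $u'$ has a partner $u$.

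*Step 3: the partner is unique.* Let $\Theta_i$ be a partner of the coordinate $\theta_i$, and suppose that $(u,0)\in V$. We have exactly

$$u\star\theta_i=u\theta_i+r_i(q)\,\partial_iu,\qquad 0\star'\Theta_i=0.$$

Since $(u\theta_i,0)\in V$ and $r_i(q)\ge c/q$, relation (6) gives $(\partial_iu,0)\in V$. Repeating this and using (5), we see that all coefficients of $u$ vanish. The same argument applies to pairs $(0,u')$.

Let $\Psi_j$ be the partner of $\theta'_j$. By substitution and uniqueness, $V$ consists of the pairs $(u'\circ\Psi,u')$, and $\Psi$ and $\Theta$ are mutually inverse. Hence $n=n'$, and the Jacobian $J$ of $\Psi$ is invertible.

*Step 4: $\Psi$ is linear.* Apply (6) to $(\theta_i,\Theta_i)$ and $(\Psi_j,\theta'_j)$, and subtract their ordinary product. The $k$-jet of $(r_i(q)\partial_i\Psi_j,\ r'_j(q)\partial_j\Theta_i)$ then lies within $o(1/q)$ of $V_k$. Thus, coefficient by coefficient,

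$$J\,R(q)-R'(q)\,J^{-T}=o(1/q).$$

The pairs of constant diagonal matrices $(\Lambda,\Lambda')$ with $J\Lambda=\Lambda'J^{-T}$ form a subspace of $\mathbb R^{2n}$. Finitely many of the coefficient equations define it. So $(R(q),R'(q))$ lies within $o(1/q)$ of this subspace. By (2), the subspace contains a pair with positive diagonal entries.

For this pair $J^T\Lambda'^{-1}J=\Lambda^{-1}$, so $\Psi$ is an isometry between flat metrics. We finish by the classical argument. The series $(\partial_i\partial_j\Psi)^T\Lambda'^{-1}\partial_l\Psi$ is symmetric in $i,j$ and antisymmetric in $j,l$, hence zero. Therefore $\Psi(\theta)=M\theta$. The functions $\varphi_F$ and $\varphi'_F(M\,\cdot)$ are entire and have the same Taylor series. ∎

**Theorem 1** *Two models satisfying (LM) and (FR) have the same output law if and only if $n=n'$ and there is an invertible matrix $M$ such that*

$$R'(p)=MR(p)M^T\quad(p\ne0),\qquad G'_g(M\theta)=G_g(\theta)\quad(\text{all }g,\theta). \tag{7}$$

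*The matrix $M$ is unique.*

The second relation says that $f(z+\xi,w)$ and $f'(Mz+\xi',w')$ have the same law for every $z$, where $\xi,\xi'$ are standard normal vectors independent of the noise.

**Proof.** Given $M$, let a star denote the model with sources $M^{-1}s'$ and sensor $f'(M\,\cdot,\cdot)$. Its covariances $R^*(p)=M^{-1}R'(p)M^{-T}$ are symmetric.

If (7) holds, Lemma 1(a) gives

$$\Phi_F(h)=\Phi^*_F(h)=\Phi'_F(Mh) \tag{8}$$

for all $F$ and $h$. Taking $h=0$ shows that the output laws agree. Also $\nabla\varphi_F(0)=M^T\nabla\varphi'_F(0)$, so $M$ is unique by (FR).

Conversely, suppose that the output laws agree, and take $M$ from Lemma 3. Then $\varphi^*_F=\varphi_F$ for all $F$, and in particular $G^*_g=G_g$. It remains to prove $R^*(p)=R(p)$ for $p\ge1$.

*Step 1: large delays.* Fix $g$ and $\theta$. Let $Q(A)$ be the response at $\theta$ of $g(x(0))g(x(q))$, as a function of the cross-covariance $A$. By Lemma 1(a), it is the same function near $A=0$ in both models. Hence $Q(R(q))=Q(R^*(q))$ for large $q$.

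Suppose that $R(q)\ne R^*(q)$ infinitely often. Along a subsequence, the normalized differences converge to a symmetric $B\ne0$. Then (3) gives

$$0=dQ(0)[B]=\nabla G_g(\theta)^TB\,\nabla G_g(\theta)$$

for all $g$ and $\theta$. This contradicts Lemma 2.

*Step 2: separate offsets at two times.* Suppose now that $p\ge1$ is the largest delay with $R(p)\ne R^*(p)$. For $F=g(x(0))\tilde g(x(p))$ put

$$\mu(y,\delta)=\Phi_F(y,y+\delta)-\Phi^*_F(y,y+\delta)=\sum_\alpha\mu_\alpha(y)\,\delta^\alpha.$$

We show that $\mu\equiv0$. Otherwise, choose $\alpha_0$ with $\mu_{\alpha_0}\not\equiv0$, and $K>|\alpha_0|$ with $aK>2|\alpha_0|$. Let $\mathcal A=\{\alpha:|\alpha|<K,\ \mu_\alpha\not\equiv0\}$.

Let $\tilde F$ be $p$-sparse. Then $\Phi_{\tilde F}=\Phi^*_{\tilde F}$ by Lemma 1(a). For large $q$ both models have the same operator $D_q$, which in the variables $y,\delta$ is

$$D_q=\sum_{u,i}\Big[r_i(q+u)\,\partial_{y_i}+\big(r_i(q+u-p)-r_i(q+u)\big)\partial_{\delta_i}\Big]\partial_{\tilde h_{u,i}}.$$

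The first coefficient tends to zero. By (LM), the second is $p\,d_i(q)(1+o(1))$. Subtract the two expansions (4) at the constant offset $\theta$, where their left sides agree. This gives

$$\sum_{\alpha\in\mathcal A}(p\,d(q))^\alpha\big[\mu_\alpha(\theta)\,\partial^\alpha\varphi_{\tilde F}(\theta)+o(1)\big]=O(q^{-aK}).$$

Divide by $\max_{\alpha\in\mathcal A}(p\,d(q))^\alpha$, which is at least a constant times $q^{-2|\alpha_0|}$. Pass to a subsequence on which the resulting weights converge to numbers $\kappa_\alpha$. These do not depend on $\tilde F$ or $\theta$, and one of them equals $1$. We obtain

$$\sum_{\alpha\in\mathcal A}\kappa_\alpha\,\mu_\alpha(\theta)\,\partial^\alpha\varphi_{\tilde F}(\theta)=0. \tag{9}$$

By (FR) and analyticity, we can choose $\theta$ near $0$ such that the gradients $\nabla\varphi_{\tilde F}(\theta)$ span $\mathbb R^n$ and some $\kappa_\alpha\mu_\alpha(\theta)\ne0$. The $K$-jets at $\theta$ of responses of $p$-sparse statistics form an algebra, by (4) applied to widely separated products. This algebra contains the constants and a coordinate system, so it contains every jet. That contradicts (9). Hence $\mu\equiv0$ for all $g,\tilde g$.

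*Step 3: the remaining delay.* As a distribution, the Fourier transform of $\Phi_F$ is $\hat G_g(\xi)\hat G_{\tilde g}(\eta)\,e^{-\xi^TR(p)\eta}$. The same formula holds for $\Phi^*_F$ with $R^*(p)$. Therefore

$$\xi^T(R(p)-R^*(p))\,\eta=0\qquad\text{for all }\xi,\eta\in\bigcup_g\mathrm{supp}\,\hat G_g.$$

These supports span $\mathbb R^n$. Indeed, if they were orthogonal to some $v\neq0$, every function $\tau\mapsto G_g(z+\tau v)$ would have spectrum in $\{0\}$. It would then be a bounded polynomial, and $v$ would be a null direction. So $R(p)=R^*(p)$, contrary to the choice of $p$. ∎

We say that the *sources are identifiable* if, for every model with the same output law that satisfies (LM) and (FR), the matrix $M$ is a permutation matrix times a diagonal matrix. Consider the condition of non-proportional autocorrelation functions:

$$\text{for }i\ne j,\text{ the sequences }(r_i(p))_{p\ge1}\text{ and }(r_j(p))_{p\ge1}\text{ are not proportional.} \tag{NPAF}$$

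**Theorem 2** *Assume (LM) and (FR).*

*(a) The sources are identifiable if and only if (NPAF) holds.*

*(b) In that case the least-squares source estimates $\hat s(k)=E\{s(k)\mid x(t),\,t\ne k\}$ are determined within this class by the law of $x$, up to order and scale.*

**Proof.** (a) Assume (NPAF). After Theorem 1, the EVD argument of [1] applies. Choose $p_0\ge1$ such that $R(p_0)$ and $R'(p_0)$ are positive definite. By (7), the matrix $U=R'(p_0)^{-1/2}MR(p_0)^{1/2}$ is orthogonal. By (NPAF), for suitable finitely supported weights $b_p$ the diagonal matrix

$$Z(b)=\sum_{p\ge1}b_pR(p)R(p_0)^{-1}$$

has distinct entries. The matrix $UZ(b)U^T=Z'(b)$ is also diagonal, so $U$ is a signed permutation.

If (NPAF) fails, we may assume that $r_1(p)=\kappa r_2(p)$ for $p\ge1$, with $0<\kappa\le1$. Represent $s_1$ as $\sqrt\kappa\,u+\sqrt{1-\kappa}\,e$, where $u,e$ are independent Gaussian processes, $u$ has autocorrelation $r_2$ and $e$ is white. Absorb $e$ into the noise, and replace the first two sources by $(u\pm s_2)/\sqrt2$. The new model has the same output and satisfies (LM). Its responses are the old ones in new linear coordinates, so it satisfies (FR). Its unique matrix $M$ mixes the first two coordinates.

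(b) Let $F$ be a statistic that does not involve time $k$. Gaussian integration by parts gives

$$E\{s(k)F\}=\sum_{t\ne k}R(k-t)\,\nabla_{h_t}\Phi_F(0).$$

By (7) and (8), $E\{s'(k)F\}=M\,E\{s(k)F\}$. Hence $\hat s'(k)=M\hat s(k)$ as functions of the record. ∎

**Remark 3** The Gaussian smoothing in (7) is unavoidable, because a white part of a source can always be counted as noise. Suppose that (NPAF) holds and that no source of either model has an independent white summand. A relation $r'_j(p)=m^2r_i(p)$, $p\ne0$, then forces $m^2=1$, so $M$ is a signed permutation. Gaussian convolution is injective, and so $\gamma'_g(Mz)=\gamma_g(z)$ almost everywhere. The unsmoothed sensor characteristic is then identified.

## 4. SINGLE SENSORS WHICH SATISFY THE RANK CONDITION

By Remark 1, a linear mixture of Gaussian sources needs $n$ sensors to satisfy (FR). One nonlinear sensor is typically enough.

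A one-bit sensor is described by the function $\gamma(z)=P(x(0)=1\mid s(0)=z)$. A *sign symmetry* of a sensor is a diagonal matrix $S\ne I$ with entries $\pm1$ such that $G_g(S\theta)\equiv G_g(\theta)$ for all $g$.

**Theorem 3** *Let the sources satisfy (LM).*

*(a) There is a one-bit sensor $\gamma_0$ with the following property. For every one-bit sensor $\gamma$, the sensor $(1-\varepsilon)\gamma+\varepsilon\gamma_0$ satisfies (FR) for all but countably many $\varepsilon\in[0,1]$.*

*(b) Suppose that $r_i(p)\sim c_ip^{-a_i}$, where $1,a_1,\dots,a_n$ are linearly independent over $\mathbb Q$. Then an arbitrary sensor satisfies (FR) if and only if it has no null direction and no sign symmetry.*

**Proof.** (a) Choose a bounded function $\psi$ on $\mathbb R$ whose Gaussian smoothing $\bar\psi$ has $\bar\psi^{(j)}(0)>0$ for $1\le j\le n$. This is possible because these Hermite coefficients are linearly independent functionals of $\psi$. Put $\gamma_0(z)=\frac12+\sum_i\lambda_i\psi(z_i)$, with small $\lambda_i$.

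For $1\le k\le n$, the joint cumulant of $x(q),x(2q),\dots,x(kq)$ at offset $\theta$ equals $\sum_i\lambda_i^k\chi_{ki}(\theta_i)$, up to a constant. Here $\chi_{ki}$ is the corresponding cumulant of $\psi(s_i+\theta_i)$. By (3), $\chi_{ki}$ is a sum over connected loopless multigraphs on $k$ vertices. Edges contribute correlations, and a vertex of degree $j$ contributes $\bar\psi^{(j)}$.

In the derivative $\chi'_{ki}(0)$, every tree contributes positively. Every other connected graph consists of a spanning tree and further edges, each of size $O(q^{-a})$. By (2), the Taylor remainder of sufficiently high order is negligible too. Hence $\chi'_{ki}(0)>0$ for large $q$.

For each such $q$, $\det[\lambda_i^k\chi'_{ki}(0)]$ is a nonzero polynomial in $\lambda$, since it contains the monomial $\lambda_1\lambda_2^2\cdots\lambda_n^n$. Choose $\lambda$ outside the zero sets of these countably many polynomials. The cumulants are polynomials in responses of $(q-1)$-sparse statistics, so $\gamma_0$ satisfies (FR).

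For each $L$, fix $n$ statistics that are $L$-sparse and have independent gradients under $\gamma_0$. Under $(1-\varepsilon)\gamma+\varepsilon\gamma_0$, the determinant of their gradients is a polynomial in $\varepsilon$ that does not vanish at $1$. It has finitely many zeros, and (a) follows.

(b) A null direction violates (FR), as noted after Lemma 1. A sign symmetry gives $\varphi_F(S\theta)=\varphi_F(\theta)$ by Lemma 1(a). All gradients at $0$ are then fixed by $S$, and (FR) fails.

Conversely, suppose that there is no sign symmetry, and that some $v\ne0$ satisfies $\partial_v\varphi_F(0)=0$ for all $L$-sparse $F$. We show that $v$ is a null direction. Take $F=\prod_{j=1}^Ng_j(x(qt_j))$ with integers $t_1<\dots<t_N$. For large $q$, (3) gives

$$0=\sum_m\omega(m)\prod_{j<l}\frac{r(q(t_l-t_j))^{m_{jl}}}{m_{jl}!},\qquad \omega(m)=\partial_v\Big[\prod_j\partial^{\beta_j}G_{g_j}\Big](0).$$

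Here $m_{jl}=m_{lj}$ are multi-indices, and $\beta_j=\sum_{l\ne j}m_{jl}$.

Suppose that some $\omega(m)\ne0$. The lowest order in $1/q$ among such terms gives a nontrivial finite linear relation between functions

$$\prod_{j<l}(t_l-t_j)^{-\sum_i a_im_{jl,i}}.$$

By homogeneity and continuity, it holds for all increasing real $t$. Continue it analytically around the complex hyperplanes $t_j=t_l$. Different arrays $m$ have different exponents modulo $\mathbb Z$, so the functions transform by distinct characters and are linearly independent. This contradiction shows that $\omega(m)=0$ for all $m$.

Call $(g,\beta)$ *active* if $\partial^\beta G_g(0)\ne0$. Two vertices carrying the same active pair give $\partial_v\partial^\beta G_g(0)=0$. Since there is no sign symmetry, the active multi-indices span $(\mathbb Z/2)^n$.

Now put an arbitrary pair $(g,\beta)$ at vertex 1. Add active vertices until all coordinates of $\sum_j\beta_j$ are even. Then add active vertices in identical couples until $2\max_j\beta_{j,i}\le\sum_j\beta_{j,i}$ for each $i$. These two conditions characterize the degree sequences of loopless multigraphs, so a corresponding array $m$ exists. Its coefficient $\omega(m)$ is a nonzero multiple of $\partial_v\partial^\beta G_g(0)$. Hence all Taylor coefficients of $\partial_vG_g$ vanish, and $v$ is a null direction. ∎

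**Remark 4** For sources as in (b), the detector $x(k)=\mathbf 1\{\|s(k)-b\|\le1\}$ satisfies (FR) whenever all $b_i\ne0$, since its firing probability has a unique maximum at the offset $b$. Condition (NPAF) holds because the exponents differ. So Theorem 2 applies to this single binary signal, for any $n$.

**Remark 5** Let $y_i(k)=e^{s_i(k)}e_i(k)$, where the $e_i$ are independent standard Gaussian white noises. These signals are white at second order and differ only in autocorrelations of higher order, which is the situation that motivates [1]. Consider one linear sensor $x=\sum_iH_iy_i+w_0$, with all $H_i\ne0$ and white noise $w_0$ of finite variance. Its variance at offset $\theta$ is $\sum_iH_i^2e^{2\theta_i+2}$ plus a constant. This excludes null directions and sign symmetries. So for $s$ as in (b), this single sensor satisfies (FR).

**Remark 6** The dominance of low-order terms in expansions such as (4) is classical in long-memory limit theory [15]. Condition (FR) is a multi-time version of Hermite rank one, whose prevalence for a single source is discussed in [16].

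## 5. CONCLUSIONS

For Gaussian sources satisfying (LM) and memoryless sensors satisfying (FR), we have described all models that produce a given output law. Nonlinearity, loss of dimension and non-additive white noise create no indeterminacy beyond that of the noisy linear problem. Within this class, non-proportional autocorrelation functions are necessary and sufficient for identifying the sources, and a generic one-bit sensor suffices.

These are identifiability results, and we give no finite-sample rates. Short-memory sources and sensors with a sign symmetry are not covered.
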